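# The Teaching Dimension of Regularized Deep ReLU Learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

The teaching dimension (TD) of a target is the size of the smallest training set that makes a learner return it. Qian et al. (2022) showed that $L_2$ regularization lets a kernel learner be taught any combination of $m$ kernel terms with $m$ examples, however large its hypothesis space is. This paper asks whether the same regularizer, known as weight decay, does this for deep ReLU networks. It does not. In every input dimension $d\ge3$, there is a nonempty open set of depth-three networks with 16 neurons, none of which can be taught on the unit cube by any finite training set to a learner of unlimited width. This holds for every learner depth $L\ge3$, every loss, every regularization strength and every choice of labels. If the learner has $W$ first-layer neurons, at least $W-17$ examples are needed. Truthful teaching to accuracy $\epsilon$ needs polynomially many examples in $1/\epsilon$. The cause is a norm gap: every finite sample of the target can be fitted with a smaller norm than the target itself, by a margin independent of the sample size.

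## 1. Introduction

In machine teaching, a teacher who knows a target hypothesis designs a training set from which a given learner recovers it (Goldman & Kearns, 1991). The same task appears in dataset distillation, where a few synthetic examples should reproduce a trained model (Wang et al., 2018). In both settings one hopes that a simple target needs few examples, even when the learner is large.

**Related Work.** Liu et al. (2016) determined the TD of regularized linear learners, and Kumar et al. (2021) studied kernel perceptrons. Qian et al. (2022) proved that the $m$-term kernel expansions have TD $m$ for a regularized kernel learner with square loss.

For two-layer ReLU networks, weight decay induces a convex cost on functions (Savarese et al., 2019; Ongie et al., 2020). Dual certificates then give recovery and sparsity results (Akiyama & Suzuki, 2021; Wang et al., 2022; Del Grande et al., 2026). This convexity is lost at depth three.

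The closest negative results concern large depth. Timor et al. (2023) showed that minimum-norm networks approach low rank as depth grows. Jacot (2023) showed that a fixed data set is fitted most cheaply through a rank-one bottleneck in the large-depth limit. In those arguments the required depth grows with the data set, so they leave open that more examples succeed at a fixed depth. Parkinson et al. (2024) separated depths two and three for approximate learning from random samples, where depth helps.

**Problem & Motivation.** A deep learner of unlimited width is the natural counterpart of a kernel learner, and a small network is the counterpart of a short kernel expansion. The question is therefore: ***does weight decay let a deep learner be taught a small network with few examples?***

**Our Contribution.** Some small networks cannot be taught with any finite number of examples. Our target is a sum of three thin pyramids with disjoint supports. On any finite sample, a single second-layer neuron can produce all three, because a smooth correction can be hidden in the region where that neuron is off. A finite network can only build such a correction from creases, and some of those creases would have to cross a pyramid, where they would be visible. Representing the target everywhere therefore costs strictly more than fitting any sample of it. The contribution has three parts.

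- We prove a rigidity lemma for networks whose slope nearly equals the product of their layer norms. Its constants depend on neither width nor depth (Lemma 1).
- We derive a norm gap (Theorem 1), and from it an open set of targets with infinite TD (Theorem 2).
- We show that the obstruction persists for approximate teaching (Theorem 3).

*Table 1.* TD under $L_2$ regularization. Width is unlimited unless stated.

| Learner | Target | TD |
|---|---|---|
| Kernel (Qian et al., 2022) | $m$ kernel terms | $m$ |
| ReLU, depth 2, free biases | $m$ neurons with distinct visible creases | $\le 3(d+1)m$ |
| ReLU, depth $L\ge3$, $d\ge3$ | each network in an open set, 16 neurons | $\infty$ |
| Same, first-layer width $W$ | same | $\ge W-17$ |
| Same, truthful $\epsilon$-teaching | same | $\Omega(\epsilon^{-1/(21L^2)})$ |
| ReLU, depth $L\ge3$, $d\ge2$ | worst case over 4 neurons | $\infty$ |

We know of no earlier proof that an open set of small networks on a bounded domain is never returned by weight decay at a fixed depth.

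Section 2 gives the setting, Section 3 establishes the norm gap, and Section 4 draws the consequences for teaching. Longer proofs are in the appendices.

## 2. Preliminaries

**Networks.** Let $\sigma(u)=\max(u,0)$. A network $\theta$ of depth $L$ is given by
$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l),\qquad f_\theta=z_L\in\mathbb R .$$
All widths are finite. Unlimited width means that the learner may choose any finite widths. The rows of $W_1$ are denoted $w_j$. For a hidden neuron $k$, $\mathrm{in}_k$ and $\mathrm{out}_k$ are its incoming and outgoing weight vectors. The *crease* of a first-layer neuron is the zero set of its pre-activation.

**Regularized Empirical Risk Minimization.** Fix $\beta\in[0,1]$ and let
$$R(\theta)=\sum_{l=1}^L\big(\|W_l\|_F^2+\beta\|b_l\|^2\big).$$
Thus the biases may be free or penalized. Given a real-valued loss $\ell$, a coefficient $\lambda>0$ and a training set $D=\{(x^i,y^i)\}_{i=1}^n$, the learner returns
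$$\mathcal A(D)=\arg\min_\theta\ \sum_{i=1}^n\ell(f_\theta(x^i),y^i)+\lambda R(\theta).\tag{1}$$
We also allow the *interpolating learner*, which minimizes $R$ subject to $f_\theta(x^i)=y^i$ for all $i$.

**Exact and Approximate Teaching.** The input space is $\mathcal X=[0,1]^d$ unless stated otherwise. A set $D\subset\mathcal X\times\mathbb R$ *teaches* $f$ if $\mathcal A(D)$ is nonempty and all its members compute $f$ on $\mathcal X$. The labels need not agree with $f$. The least size of such a set is $\mathrm{TD}(f)$, and $\mathrm{TD}(f)=\infty$ if there is none. The TD of a class is the supremum over its members.

The *truthful $\epsilon$-TD* is defined in the same way, except that $y^i=f(x^i)$ is required and the members of $\mathcal A(D)$ need only be within $\epsilon$ of $f$ uniformly on $\mathcal X$.

**Normalization.** Let $\Pi=\prod_l\|W_l\|_F$. Since $u\ge1+\log u$,
$$R(\theta)\ge L+2\log\Pi.\tag{2}$$
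If $\Pi>0$, rescaling the layers gives a *normalized* network with all $\|W_l\|_F=1$. It has the same activation patterns and computes $f_\theta/\Pi$.

**Walls.** A *wall* is the zero set of a nonconstant affine function that agrees with some hidden pre-activation on a nonempty open set. Points on no wall are *regular*. By induction on the layers, on each connected component of the regular points all pre-activations are affine and the matrices $D_l=\mathrm{diag}(\mathbb 1[z_l>0])$, $l<L$, are constant.

Set $D_L=1$. At a regular point define
$$J_0=I,\quad J_l=D_lW_lJ_{l-1},\qquad c_L=1,\quad c_{l-1}=W_l^{T}D_lc_l .$$
Then $\nabla f_\theta=J_l^Tc_l$ for every $l$.

In $\mathbb R^3$, a layer of width at most $w$ cuts each activation region of the earlier layers into at most $(w+1)^3$ pieces. A network on $\mathbb R^3$ with widths at most $w$ therefore has at most $L(w+1)^{3L}$ walls.

## 3. The Norm Gap

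The analysis has two parts. The first describes all networks whose norm is nearly the least that their slope permits. The second applies that description to our targets.

### 3.1. Rigidity of Nearly Optimal Networks

Consider a normalized network, a unit vector $e$ and $0<\delta\le1/100$. The slope of the network is at most $1$. Call a regular point $x$ *steep* if $e\cdot\nabla f_\theta(x)\ge1-\delta$. Write $v^\perp=v-(v\cdot e)e$. The *tilt* of a nonzero vector $v$, or of a hyperplane with normal $v$, is $\|v^\perp\|/\|v\|$.

**Lemma 1** (Rigidity)**.** *Let $L\ge3$ and suppose a steep point exists. There are numbers $a_j$ and $\tau_j\ge0$, indexed by the first-layer neurons, and a division of the other hidden neurons into* main *and* side *neurons, such that*
$$\sum_j|a_j|\|w_j\|\le1,\quad \sum_j\|w_j^\perp\|^2\le3\delta,\quad \sum_j\tau_j\|w_j^\perp\|\le20\delta^{3/2},\quad \sum_{k\text{ side}}\|\mathrm{in}_k\|\|\mathrm{out}_k\|\le75\delta.\tag{3}$$
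*Moreover, the following hold at every steep point $x$.*

*(a) $|c_{1,j}(x)-a_j|\le\tau_j$ for all $j$. Hence the two-layer network $g=\sum_ja_j\sigma(z_{1,j})$ satisfies $\|(\nabla f_\theta(x)-\nabla g(x))^\perp\|\le20\delta^{3/2}$.*

*(b) The first-layer neurons that are inactive at $x$ satisfy $\sum|a_j|\|w_j\|\le24\delta$.*

*(c) The pre-activation of each main neuron $k$ has a gradient of norm at least $\|\mathrm{in}_k\|/2>0$ and of tilt at most $4\sqrt\delta$.*

The proof is in Appendix A.

**Remark.** Near rank-one alignment of layers is a familiar phenomenon (Ji & Telgarsky, 2019; Timor et al., 2023). What matters here is the exponent $3/2$. An excess norm $\delta$ buys two-layer behavior of size $\delta$ in the directions orthogonal to $e$, but deeper behavior only of size $\delta^{3/2}$.

### 3.2. From Finite Samples to the Whole Input Space

#### 3.2.1. The Targets

Let $d\ge3$ and use the planar coordinates $(s,t)=(10x_2-5,\,10x_3-2)$. Take three centers $(s_i,t_i)$, namely $(-1.01,0)$, $(1.01,0)$ and $(0,5)$. For small $\eta>0$ define
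$$T_i=1-\max(|s-s_i|,|t-t_i|),\qquad f^\circ(x)=\sum_{i=1}^3\sigma\big(\eta T_i-\sigma(x_1)\big).\tag{4}$$
Since $\max(|a|,|b|)=\tfrac12(|a+b|+|a-b|)$, each $T_i$ uses four first-layer neurons.

On the cube, $f^\circ$ is also computed by
$$\sum_{i=1}^3\sigma\big(\sigma(\tfrac12-x_1)-\tfrac12+\eta T_i\big).\tag{5}$$
This network has hidden widths $13$ and $3$, and every neuron changes sign inside the cube. Let $\mathcal U$ be the set of networks whose parameters lie in a sufficiently small open ball around those of (5). The radius depends only on $\eta$ and $d$. Each target in $\mathcal U$ is bounded below, so it is realizable at every depth $L\ge3$.

#### 3.2.2. The Cost of a Finite Sample

**Lemma 2** (Upper Bound on Finite Samples)**.** *There is a constant $C_0$, depending only on $d$, with the following property. For every $f\in\mathcal U$, every $L\ge3$ and any $n$ points of the cube, some depth-$L$ network agrees with $f$ at those points and has*
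$$R(\theta)\le L+C_0\eta .$$
*It has at most $n+18$ first-layer neurons and one neuron in each later hidden layer. For $f^\circ$, the same holds for any $n$ points of $\mathbb R^d$.*

The proof is in Appendix B.1. It uses the classical fact that smooth functions are mixtures of ridge functions with finite total weight (Barron, 1993; Breiman, 1993).

#### 3.2.3. The Cost of the Whole Cube

**Lemma 3** (Lower Bound on the Cube)**.** *There is an absolute constant $\kappa\in(0,1]$ such that the following holds for all small $\eta$. If $f\in\mathcal U$ and $\theta$ has depth $L\ge3$, widths at most $w$ and $R(\theta)\le L+\kappa\eta^{2/3}$, then*
$$\sup_{[0,1]^d}|f_\theta-f|\ \ge\ c\,\big(L(w+1)^{3L}\big)^{-7},$$
*where $c>0$ depends only on $\eta$.*

The proof is in Appendix B.2. It builds on the observation that a crease of a two-layer network extends along a whole hyperplane, which Ongie et al. (2020) also used to separate depths.

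From now on, fix $\eta$ so small that Lemma 3 applies and $(C_0+1)\eta\le\kappa\eta^{2/3}$. This choice does not depend on $L$. The two lemmas give the following.

**Theorem 1** (Norm Gap)**.** *Let $f\in\mathcal U$ and $L\ge3$. Every finite sample of $f$ from the cube is interpolated by a depth-$L$ network with $R\le L+C_0\eta$. Every depth-$L$ network that equals $f$ on the cube has $R>L+(C_0+1)\eta$.*

## 4. Theoretical Case Study

### 4.1. Exact Teaching of Deep Learners

**Theorem 2** (Infinite TD on an Open Set)**.** *Let $d\ge3$ and $L\ge3$. Consider the learner (1) with any $\ell$, $\lambda$ and $\beta$, or the interpolating learner. With unlimited width,*
$$\mathrm{TD}(f)=\infty\qquad\text{for every }f\in\mathcal U .$$
*In fact, no minimizer for any finite training set computes $f$. If the first layer is limited to $W$ neurons, then $\mathrm{TD}(f)\ge W-17$. The same statements hold for $f^\circ$ on every input space containing the cube, including $\mathbb R^d$.*

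*Proof.* Suppose $\theta\in\mathcal A(D)$ computes $f$. Apply Lemma 2 to the inputs of $D$. The resulting network is available to the learner if its width is unlimited or if $|D|\le W-18$. It makes the same predictions on $D$ as $\theta$, and by Theorem 1 it has smaller $R$. This contradicts the optimality of $\theta$. □

**Remark 1.** The failure is not confined to degenerate parameters. A network of this architecture with independent Gaussian parameters is unteachable with positive probability. The proof also covers any strictly increasing function of $R$ as the regularizer.

**Remark 2.** Noiseless random samples are a special case of a training set. Global minimization with weight decay and unlimited width therefore never recovers these planted networks exactly, at any sample size.

### 4.2. Approximate Teaching of Deep Learners

When exact teaching is impossible, Kumar et al. (2021) and Qian et al. (2022) turn to approximate teaching. Here that is expensive as well.

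**Theorem 3** (Lower Bound of $\epsilon$-TD)**.** *Let $d\ge3$, $L\ge3$ and $f\in\mathcal U$, and let the width be unlimited. There is $c>0$, depending only on $d$ and $L$, such that the following hold.*

*(a) For the interpolating learner, and for any $\lambda$ and any loss with $\ell\ge0$ and $\ell(y,y)=0$, the truthful $\epsilon$-TD of $f$ is at least $c\,\epsilon^{-1/(21L^2)}$ for all small $\epsilon$.*

*(b) Let $F(\theta)=\mathbb E(f_\theta(x)-f(x))^2+\lambda R(\theta)$, with $x$ uniform on the cube and $\lambda$ small. Suppose $D$ has arbitrary labels, $\mathcal A(D)\ne\emptyset$, and $F(\theta)\le\inf F+\eta\lambda$ for all $\theta\in\mathcal A(D)$. Then $|D|\ge c\,\lambda^{-1/(21L^2(d+2))}$.*

The proof is in Appendix C.1. Part (b) uses the excess-risk criterion of Qian et al. (2022).

**Remark.** For the interpolating learner, only the exponent in (a) can be improved. By Lemma 2 and (2), its outputs have bounded Lipschitz constant. A grid of $O(\epsilon^{-d})$ true labels therefore brings every output within $\epsilon$ of $f$.

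### 4.3. Planar Inputs and Four Neurons

Lemma 1 also gives infinite worst-case TD for a much smaller class, including when $d=2$.

**Theorem 4** (Infinite TD with Four Neurons)**.** *Let $d\ge2$ and $L\ge3$. For each learner of unlimited width in Theorem 2, the class of depth-three networks with two neurons per hidden layer has infinite TD.*

The proof is in Appendix C.2.

### 4.4. Two-Layer Learners

For comparison, we record that the obstruction is absent at depth two. The argument is a standard use of dual certificates, and we do not optimize the bound.

**Proposition 1** (Finite TD at Depth Two)**.** *Let $L=2$ and $\beta=0$. Suppose $f$ has $m\ge1$ neurons with nonzero output weights and distinct creases, each meeting the interior of $\mathcal X$. Then $\mathrm{TD}(f)\le3(d+1)m$, both for the interpolating learner and for square loss with any $\lambda>0$, at every learner width of at least $m$.*

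The proof is in Appendix C.3.

## 5. Discussion and Conclusion

For kernel learners, and for the two-layer targets above, $L_2$ regularization makes the teaching cost depend on the size of the target rather than on the size of the learner. From depth three on, this fails for an open set of targets. The number of examples must grow with the learner's width, and at unlimited width no finite number suffices.

The results concern global minimizers, as is usual for teaching dimension, and do not address a particular training algorithm. The set $\mathcal U$ is open but small, and we do not know what fraction of deep networks is teachable. The sharp exponent in Theorem 3 remains open, as does the existence of an individual unteachable target on the cube when $d\le2$.

## A. Proofs in Section 3.1

*Proof of Lemma 1.* Throughout, $J_le$ and $c_l$ have norm at most $1$.

**Decomposition.** Fix a steep point $x_0$ and let $u_l=J_l(x_0)e/\|J_l(x_0)e\|$, so that $u_0=e$ and $u_L=1$. Put
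$$\rho_l=u_l^TW_lu_{l-1}=\frac{\|J_l(x_0)e\|}{\|J_{l-1}(x_0)e\|},\qquad E_l=W_l-\rho_lu_lu_{l-1}^T .$$
Then $0<\rho_l\le1$, $\prod_l\rho_l\ge1-\delta$ and $\|E_l\|_F^2=1-\rho_l^2$. Therefore
$$\sum_l\|E_l\|_F^2\le-2\log(1-\delta)\le3\delta.\tag{6}$$
Since $W_1(I-ee^T)=E_1(I-ee^T)$, this gives $\sum_j\|w_j^\perp\|^2\le3\delta$.

**Alignment at every steep point.** We claim that at every steep $x$ and for $1\le l\le L$,
$$\langle J_{l-1}e,u_{l-1}\rangle\ge1-5\delta,\qquad\langle D_lc_l,u_l\rangle\ge1-5\delta.\tag{7}$$
In particular, $J_{l-1}e$ and $D_lc_l$ are within $\sqrt{10\delta}$ of $u_{l-1}$ and $u_l$ respectively.

Write $p=J_{l-1}e$ and $b=D_lc_l$. We have $b^TW_lp=e\cdot\nabla f_\theta\ge1-\delta$. Hence $\|b\|\|p\|\ge1-\delta$ and $\|W_l-bp^T\|_F^2\le2\delta$. Also $\|W_l-u_lu_{l-1}^T\|_F^2=2-2\rho_l\le2\delta$. So $\|bp^T-u_lu_{l-1}^T\|_F^2\le8\delta$, and expanding the square gives
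$$\langle b,u_l\rangle\langle p,u_{l-1}\rangle\ge1-5\delta .$$
Thus (7) holds at layer $l$ as soon as $\langle p,u_{l-1}\rangle>0$. This is true for $l=1$. If it is true for $l$, then $\langle b,J_le\rangle\ge1-\delta$ gives $\|J_le-u_l\|\le\sqrt{2\delta}+\sqrt{10\delta}<1$, so it is true for $l+1$. This proves (7).

**Part (a).** Let $E_{l,k\cdot}$ and $E_{l,\cdot k}$ denote the rows and columns of $E_l$. Define
$$a=W_2^Tu_2,\qquad\tau_j=5\delta|u_{1,j}|+\sqrt{10\delta}\,\|E_{2,\cdot j}\| .$$
With $b=D_2c_2$,
$$c_1-a=\rho_2\langle u_2,b-u_2\rangle u_1+E_2^T(b-u_2),$$
so (7) gives $|c_{1,j}-a_j|\le\tau_j$. We have $\|a\|\le1$, and $\|\tau\|\le11\delta$ by (6). Cauchy–Schwarz now gives the first and third bounds in (3). The gradient bound follows from
$$\nabla f_\theta-\nabla g=\sum_j(c_{1,j}-a_j)\mathbb 1[z_{1,j}>0]\,w_j .$$

**Part (b).** The vector $J_1e$ vanishes on the inactive neurons. By (7), the restriction of $u_1$ to them has norm at most $\sqrt{10\delta}$. Also $\|w_j\|\le|u_{1,j}|+\|E_{1,j\cdot}\|$ and $|a_j|\le|u_{1,j}|+\|E_{2,\cdot j}\|$. The sum is therefore at most $(\sqrt{10}+\sqrt3)^2\delta\le24\delta$.

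**Side neurons.** Call neuron $k$ of hidden layer $l\ge2$ a side neuron if $|u_{l,k}|\le4\|E_{l,k\cdot}\|$, and a main neuron otherwise. A side neuron has
$$\|\mathrm{in}_k\|\le5\|E_{l,k\cdot}\|,\qquad\|\mathrm{out}_k\|\le4\|E_{l,k\cdot}\|+\|E_{l+1,\cdot k}\| .$$
Summing over all layers and using Cauchy–Schwarz and (6) gives the last bound in (3).

**Part (c).** A main neuron has $0<\|\mathrm{in}_k\|\le\frac54|u_{l,k}|$. By (7),
$$|e\cdot\nabla z_{l,k}|=|\mathrm{in}_k\cdot J_{l-1}e|\ge\big((1-\delta)(1-5\delta)-\tfrac14\big)|u_{l,k}|\ge\tfrac12\|\mathrm{in}_k\| .$$
Also $\|(\nabla z_{l,k})^\perp\|\le\|\mathrm{in}_k\|\,\|E_1\|_F\le\sqrt{3\delta}\,\|\mathrm{in}_k\|$. The tilt is thus at most $2\sqrt{3\delta}\le4\sqrt\delta$. □

## B. Proofs in Section 3.2

### B.1. Proof of Lemma 2

Implied constants in this proof depend only on $d$.

**Smooth functions.** Every $\varphi\in C^\infty(\mathbb R^d)$ can be written on the cube as
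$$\varphi(x)=\text{const}+\int\sigma(w\cdot x-b)\,d\mu(w,b),\tag{8}$$
where $\mu$ is a finite signed measure on $\{\|w\|=1,\ |b|\le\sqrt d\}$.

To see this, cut $\varphi$ off outside the cube. Fourier inversion writes it as a mixture of the functions $\cos(\omega\cdot x+\vartheta_\omega)$, with a rapidly decreasing density in $\omega$. Apply to each cosine, as a function of $u=\omega\cdot x/\|\omega\|$, the formula
$$\psi(u)=\psi(-\sqrt d)+\psi'(-\sqrt d)\,\sigma(u+\sqrt d)+\int_{-\sqrt d}^{\sqrt d}\psi''(b)\,\sigma(u-b)\,db,\qquad|u|\le\sqrt d .$$
The total weight for one cosine is $O(1+\|\omega\|^2)$, which is integrable against the density. This proves (8).

By Carathéodory's theorem in $\mathbb R^n$, on any $n$ points the integral in (8) equals a combination of at most $n+1$ such neurons, with total absolute weight at most $\|\mu\|$.

**Geometry.** Let $Q_i$ and $Q_i'$ be the closed squares centered at $(s_i,t_i)$ with half-sides $1.004$ and $1.002$. We identify them with the corresponding prisms in the cube. The $Q_i$ are disjoint.

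The creases of $T_i$ form the set $|s-s_i|=|t-t_i|$, and they miss $Q_k$ for $k\ne i$. Indeed, on $Q_2$ we have $|s-s_1|\ge1.016>|t|$, and symmetrically on $Q_1$. For the pairs involving the third square, the difference in $t$ exceeds $3.9$ and the difference in $s$ is less than $2.1$.

Choose smooth functions $\chi_i(s,t)\in[0,1]$ that equal $1$ on $Q_i'$ and vanish outside $Q_i$.

**Merging the three neurons.** Let $f\in\mathcal U$. Let $\zeta_0\approx\frac12-x_1$ and $\zeta_1,\dots,\zeta_{12}$ be its first-layer pre-activations, and let $I_i$ index the four that belong to $T_i$. Absorbing the positive output weights, on the cube we have
$$f=b+\sum_{i=1}^3\sigma(Z_i),\qquad Z_i=v_{i0}\zeta_0+\sum_{j=1}^{12}v_{ij}\sigma(\zeta_j)+b_i,\qquad b=O(\eta).$$
Here $\sigma(\zeta_0)$ has been replaced by $\zeta_0$. This is allowed because, where $\zeta_0<0$, the second-layer pre-activations are negative both before and after the replacement.

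If $\mathcal U$ is small enough, the following hold on the cube:

- $Z_i<0$ outside $Q_i'$;
- for $j\in I_i$, we have $v_{ij}<0$, and $\zeta_j$ has constant sign on $Q_k$ for $k\ne i$;
- the $v_{ij}$ with $j\ge1$, and the coefficients of $v_{i0}\zeta_0+b_i+x_1$, are $O(\eta)$.

Put
$$G=-x_1+\sum_i\sum_{j\in I_i}v_{ij}\sigma(\zeta_j).$$
Then $G\le0$ on the cube. On $Q_i$, the difference $Z_i-G$ equals an affine function $A_i$ with coefficients $O(\eta)$. Define
$$Z=G+\sum_i\chi_iA_i .$$
On $Q_i'$ we have $Z=Z_i$. On $Q_i\setminus Q_i'$ we have $Z=\chi_iZ_i+(1-\chi_i)G\le0$. Elsewhere $Z=G\le0$. Hence
$$f=b+\sigma(Z)\quad\text{on the cube.}$$

**The network.** The function $\sum_i\chi_iA_i$ is a combination of the fixed smooth functions $\chi_i$ and $\chi_ix_k$, with coefficients $O(\eta)$. It therefore has a representation (8) whose constant and total weight are $O(\eta)$. So on the $n$ given points,
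$$Z=-\sigma(x_1)+\gamma_0+\sum_{j=1}^{n+13}\gamma_j\,\sigma(\tilde w_j\cdot x-\tilde b_j),$$
with $\|\tilde w_j\|=1$, $\tilde b_j=O(1)$ and $\sum_{j\ge0}|\gamma_j|=O(\eta)$.

Give the $j$-th neuron incoming and outgoing weight norms $\sqrt{|\gamma_j|}$. Pass the nonnegative value $\sigma(Z)$ through the remaining layers with weight $1$ and bias $0$, and add $b$ at the output. The path through $\sigma(x_1)$ contributes $L$ to $R$. Everything else, biases included, contributes $O(\eta)$.

**The target $f^\circ$ on $\mathbb R^d$.** Use $Z_i=\eta T_i-\sigma(x_1)$ and $G=-\sigma(x_1)+\eta\sum_i(T_i-1)$. Now $G\le0$ everywhere, and $\sum_i\chi_iA_i$ depends only on $(x_2,x_3)$. Represent it by (8) on $[0,1]^2$.

The right side of (8) is $B$-Lipschitz on $\mathbb R^2$ with $B=O(\eta)$, and it vanishes on the boundary of the square. Subtract $B\sum_{k=2,3}(\sigma(-x_k)+\sigma(x_k-1))$ from it. This changes nothing inside the square and makes it nonpositive outside. Then $\sigma(Z)=f^\circ$ on all of $\mathbb R^d$, and the construction above applies with four more neurons. □

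### B.2. Proof of Lemma 3

We first record a fact about functions on a segment. For a continuous piecewise affine $\varphi$ with successive slopes $m_1,\dots,m_r$, let $V(\varphi)$ be the total variation of the sequence $0,m_1,\dots,m_r,0$. This is a seminorm.

**Lemma 4.** $V(\sigma(\varphi))\le V(\varphi)$.

*Proof.* Subdivide at the zeros of $\varphi$. Applying $\sigma$ replaces the slopes in each maximal run of pieces with $\varphi\le0$ by $0$. The term of the sequence before such a run is nonpositive, and the term after it is nonnegative. The new variation across the run is therefore the difference of those two terms, which is at most the old variation. □

*Proof of Lemma 3.* Let $\delta=\kappa\eta^{2/3}$, with $\kappa$ fixed at the end, and take $\eta$ so small that $4\eta\le\delta\le1/100$. By (2), $\Pi\le\exp(\delta/2)$. Setting $x_4=\dots=x_d=\frac12$ does not increase $\Pi$, so we work in $\mathbb R^3$. The network has at most $N=L(w+1)^{3L}$ walls.

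Let $e=(-1,0,0)$. Below, $C$ denotes absolute constants and $K$ denotes constants that depend only on $\eta$.

**Step 1: the test configuration.** In the plane $x_1=\eta/200$, with coordinates $(s,t)$, take
$$p=(-0.02,0),\qquad q=(0.02,0),$$
$$S_1=\{s=-0.02,\ |t|\le0.6\},\qquad S_2=\{t=4.1,\ |s|\le0.6\}.$$
Near each of these four sets, $f^\circ$ is affine with $e\cdot\nabla f^\circ=1$. Moreover $\partial_2f^\circ(q)-\partial_2f^\circ(p)=20\eta$.

So there is $r=r(\eta)>0$ with the following property, once $\mathcal U$ is small enough. The $2r$-neighborhood of each set lies in the cube, and on it $f$ is affine with gradient within $\eta$ of $\nabla f^\circ$.

Consider a plane with unit normal $\nu$ that separates $p$ from $q$. It contains a point $(s_0,0)$ with $|s_0|\le0.02$. Since $14\cdot0.04<0.6$ and $0.02+4.1/10<0.6$,
$$\text{it crosses }S_1\text{ if }|\nu_2|<14|\nu_3|,\qquad\text{and it crosses }S_2\text{ if }|\nu_2|>10|\nu_3|.\tag{9}$$

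**Step 2: a random translation.** Take scales $\rho'\le\rho\le\alpha\le\min(r,\sqrt\delta)$. Divide each segment into at most $1/\rho$ intervals of length at most $\rho$. Call their endpoints, together with $p$ and $q$, the *nodes*. Translate the whole configuration by a uniformly random vector of norm at most $r$. This preserves (9). We want three properties:

1. The points $p$ and $q$ are farther than $6\alpha$ from every wall.
2. Any two walls that both pass within $2\rho$ of one point of $S_1\cup S_2$ make an angle less than $\alpha$.
3. Every node is farther than $\rho'$ from every wall.

Property 1 fails with probability at most $KN\alpha$, and property 3 with probability at most $KN\rho'/\rho$.

For property 2, take two walls at an angle of at least $\alpha$. The points within $2\rho$ of both lie within $C\rho/\alpha$ of their common line. The translations for which a given segment meets this tube lie in a slab of width $C\rho/\alpha$. So property 2 fails with probability at most $KN^2\rho/\alpha$.

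Choose $\alpha=k/N$, $\rho=k\alpha/N^2$ and $\rho'=k\rho/N$, where $k=k(\eta)>0$ is small. Then some translation has all three properties, and we fix it.

Suppose, for a contradiction, that
$$\sup|f_\theta-f|\le\rho\rho'\delta^{3/2}.\tag{10}$$
The right side is $cN^{-7}$ with $c=c(\eta)>0$, so refuting (10) proves the lemma.

On the ball of radius $\rho'$ around a node, both $f_\theta$ and $f$ are affine. Their gradients there differ by at most $\rho\delta^{3/2}\le\eta$. In particular $\Pi\ge1-2\eta$, so $\frac12\le\Pi\le2$.

Replace $\theta$ by its normalization. Since $(1-2\eta)\exp(-\delta/2)\ge1-\delta$, every node is steep. We also have
$$\partial_2f_\theta(q)-\partial_2f_\theta(p)\ge8\eta.\tag{11}$$
On a segment with unit direction $v$, write $\Delta_I\partial_vf_\theta$ for the change of $\partial_vf_\theta$ between the endpoints of an interval $I$. Because $f$ is affine along the segment,
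$$\sum_I|\Delta_I\partial_vf_\theta|\le4\delta^{3/2}.\tag{12}$$

**Step 3: reduction to the first layer.** Apply Lemma 1. Let $\mathcal S$ be the set of first-layer neurons whose creases separate $p$ from $q$, and let $\nu_j=w_j/\|w_j\|$. Since $q-p$ points along the $x_2$-axis, Lemma 1(a) gives
$$\partial_2f_\theta(q)-\partial_2f_\theta(p)\le\sum_{j\in\mathcal S}a_j|w_{j,2}|+40\delta^{3/2}.\tag{13}$$

Take a smooth even partition of unity $\psi_0+\psi_1+\psi_2=1$ on the unit sphere, subordinate to the open sets
$$\{\text{tilt}<10\sqrt\delta\},\qquad\{\text{tilt}>8\sqrt\delta,\ |\nu_2|<14|\nu_3|\},\qquad\{\text{tilt}>8\sqrt\delta,\ |\nu_2|>10|\nu_3|\}.$$
Split the sum in (13) as $\Sigma_0+\Sigma_1+\Sigma_2$, where $\Sigma_i=\sum_{j\in\mathcal S}\psi_i(\nu_j)a_j|w_{j,2}|$.

Each neuron in $\mathcal S$ is inactive at $p$ or at $q$. Lemma 1(b) therefore gives $|\Sigma_0|\le10\sqrt\delta\cdot48\delta$.

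For $i=1,2$, let $v$ be the direction of $S_i$, which is orthogonal to $e$. Then
$$\Sigma_i=\sum_{j\in\mathcal S}\omega(\nu_j)\,a_j|w_j\cdot v|,$$
where $\omega=\psi_1|\nu_2|/|\nu_3|$ for $i=1$ and $\omega=\psi_2$ for $i=2$. In both cases $\omega$ is even and $K$-Lipschitz, and $0\le\omega\le14$.

By (9), the crease of every $j\in\mathcal S$ with $\omega(\nu_j)\ne0$ crosses $S_i$. Call an interval of $S_i$ *relevant* if such a crease crosses it.

By property 2, any two creases that cross the same interval make an angle less than $\alpha$. Their signed distance functions, suitably oriented, differ by at most $4\rho+2\alpha\le6\alpha$ on the cube. By property 1, every crease that crosses a relevant interval therefore belongs to $\mathcal S$. The values of $\omega$ on these creases differ by at most $K\alpha$. Using the first bound in (3),
$$|\Sigma_i|\le14\sum_{I\text{ relevant}}\Big|\sum_{j\text{ crossing }I}a_j|w_j\cdot v|\Big|+K\alpha.\tag{14}$$
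We take $k$ small enough that $K\alpha\le\delta^{3/2}$.

**Step 4: main neurons do not switch on relevant intervals.** Let $I$ be relevant, with endpoints $x^-$ and $x^+$ in the direction $v$. Suppose a main neuron, with pre-activation $z$ and incoming weights $\mathrm{in}$, is active at exactly one endpoint.

Each $h_l$ is $1$-Lipschitz, so $|z(x^-)|\le\rho\|\mathrm{in}\|$. By Lemma 1(c), the affine piece of $z$ at $x^-$ defines a wall within $2\rho$ of $x^-$, with tilt at most $4\sqrt\delta$. But $I$ is also crossed by a crease of tilt greater than $8\sqrt\delta$. These two walls make an angle of at least $4\sqrt\delta>\alpha$, contrary to property 2.

**Step 5: side neurons cancel little.** Use superscripts $\pm$ for values at $x^\pm$. We have
$$(J_l^+-J_l^-)v=D_l^-W_l(J_{l-1}^+-J_{l-1}^-)v+(D_l^+-D_l^-)\,\partial_vz_l^+ .$$
Take the inner product with $c_l^-$ and telescope over $l$. For relevant $I$, Step 4 removes the main neurons and leaves
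$$\Delta_I\partial_vf_\theta=\sum_{j\text{ crossing }I}c_{1,j}^-|w_j\cdot v|+\sum_{m\text{ side}}c_m^-\,(D_m^+-D_m^-)\,\partial_vz_m^+ .\tag{15}$$
Here $c_m$, $D_m$ and $z_m$ are the coordinates that belong to the side neuron $m$, and $|c_m^-|\le\|\mathrm{out}_m\|$.

Next,
$$(D_m^+-D_m^-)\,\partial_vz_m^+=\Delta_I\partial_v\sigma(z_m)-D_m^-\,\Delta_I\partial_vz_m .$$
By Lemma 4, the absolute values of these terms sum over all intervals to at most $2V(z_m)$, where $V$ is taken along $S_i$.

In the first layer, $V(h_{1,j})\le2|w_j\cdot v|$, so by (3) the vector $(V(h_{1,j}))_j$ has norm at most $4\sqrt\delta$. For a neuron $m$ in layer $l\ge2$, Cauchy–Schwarz gives
$$V(z_m)\le\|\mathrm{in}_m\|\,\big\|(V(h_{l-1,j}))_j\big\| .$$
Together with Lemma 4 and $\|W_l\|_F=1$, this shows that the norm of $(V(h_{l,j}))_j$ does not increase with $l$. Hence $V(z_m)\le4\sqrt\delta\,\|\mathrm{in}_m\|$.

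By (3), the side terms in (15) have total absolute value at most $8\sqrt\delta\cdot75\delta$ over all intervals.

Each crease crosses at most one interval of $S_i$. Replacing $c_{1,j}^-$ by $a_j$ in (15) therefore costs at most $\sum_j\tau_j\|w_j^\perp\|\le20\delta^{3/2}$ in total. Combining these bounds with (12),
$$\sum_{I\text{ relevant}}\Big|\sum_{j\text{ crossing }I}a_j|w_j\cdot v|\Big|\le624\,\delta^{3/2}.$$

**Conclusion.** Substituting this into (14) and (13), and comparing with (11), gives
$$8\eta\le C\delta^{3/2}=C\kappa^{3/2}\eta .$$
Since $C$ is absolute, this is false for a sufficiently small absolute $\kappa$. So (10) fails. □

## C. Proofs in Section 4

### C.1. Proof of Theorem 3

**Narrow minimizers.** If $\mathcal A(D)\ne\emptyset$ and $|D|=n\ge1$, then $\mathcal A(D)$ contains a network with widths at most $n^{L-1}$. Sharper bounds of this kind are known (Jacot et al., 2022); we include a short proof of this one.

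Suppose layer $l+1$ has $m$ units. Multiply the incoming weights, bias and outgoing weights of each neuron $k$ of layer $l$ by $\sqrt{\gamma_k}$, where $\gamma_k\ge0$. Both $R$ and the $nm$ values of $z_{l+1}$ on the data are affine in $\gamma$. Minimizing $R$ while keeping those values fixed is a feasible, bounded linear program. It has an optimal solution with at most $nm$ nonzero entries. Apply this for $l=L-1,\dots,1$.

If such a network has $R\le L+\kappa\eta^{2/3}$, Lemma 3 gives
$$\sup|f_\theta-f|\ge c'\,n^{-21L^2},\tag{16}$$
where $c'>0$ depends only on $d$ and $L$.

**Part (a).** With true labels, the network of Lemma 2 has zero loss. Every minimizer therefore has $R\le L+C_0\eta$, and (16) gives the claim.

**Part (b).** Apply Lemma 2 on finer and finer grids. By (2), the resulting networks have bounded Lipschitz constants, so they converge uniformly to $f$. Hence $\inf F\le\lambda(L+C_0\eta)$.

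Every $\theta\in\mathcal A(D)$ thus satisfies $R\le L+(C_0+1)\eta\le L+\kappa\eta^{2/3}$ and $\mathbb E(f_\theta-f)^2\le\lambda(L+1)$. Since $f_\theta-f$ has bounded Lipschitz constant, $\sup|f_\theta-f|=O(\lambda^{1/(d+2)})$. Now apply (16). □

### C.2. Proof of Theorem 4

For $\gamma>0$ let
$$\phi(x)=\sigma\big(\sigma(x_1)-\tfrac12-\sigma(x_2-\tfrac12)\big),\qquad f_\gamma=\sigma(\sigma(x_1))+\gamma\phi .$$
Each $f_\gamma$ belongs to the class. Fix $n$. We show that $\mathrm{TD}(f_\gamma)>n$ for small $\gamma$. Implied constants depend only on $n$ and $d$.

For any $n$ points of the cube, there is a unit vector $v$ with $\|x-x'\|=O(|v\cdot(x-x')|)$ for all pairs of them. A random direction has this property with positive probability, by a union bound.

Interpolate $\phi$ on these points by a piecewise affine function of $v\cdot x$. Since $\phi$ is Lipschitz, the slopes are $O(1)$. The interpolant $\tilde\phi$ is therefore a two-layer network with total weight and biases $O(1)$. The network $\sigma(\sigma(x_1)+\gamma\tilde\phi)$, extended to depth $L$ as in Appendix B.1, agrees with $f_\gamma$ on the points and has $R\le L+O(\gamma)$.

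Suppose at most $n$ examples teach $f_\gamma$. Then some network that computes $f_\gamma$ on the cube has $R\le L+O(\gamma)$, and so $\Pi\le1+O(\gamma)$. Since $\partial_1f_\gamma\ge1$, every regular interior point is steep for the normalized network, with $e=(1,0,\dots,0)$ and $\delta=O(\gamma)$.

The jump of $\partial_2f_\gamma$ across the hyperplane $x_2=\frac12$ is $-\gamma$ where $x_1>\frac12$ and $0$ where $x_1<\frac12$. For the two-layer network $g$ of Lemma 1, the jump is the same at almost every point of that hyperplane. Apply Lemma 1(a) on both sides of the hyperplane at two such points, one in each part. This gives $\gamma/\Pi\le80\delta^{3/2}=O(\gamma^{3/2})$, which is false for small $\gamma$. □

### C.3. Proof of Proposition 1

Write $f=b+\sum_{j=1}^ma_j\sigma(\zeta_j)$, where $\zeta_j$ is affine with unit gradient $w_j$ and zero set $H_j$.

Choose $d+1$ *centers* on each $H_j$, one at a time, in the interior of $\mathcal X$. Each new center avoids the other creases. It also avoids every affine span of earlier centers that does not contain $H_j$. On a hyperplane other than the $H_j$, the centers are then affinely independent, so there are at most $d$ of them.

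For small $h>0$, take as inputs the $3(d+1)m$ points $\xi$ and $\xi\pm hw_j$, where $\xi$ is a center on $H_j$. Define
$$\Gamma(g)=\sum_j\frac{\operatorname{sign}a_j}{d+1}\sum_{\xi\in H_j}\frac{g(\xi+hw_j)-2g(\xi)+g(\xi-hw_j)}h=:\sum_i\gamma_i\,g(x^i).$$

Let $g=\sigma(\zeta)$, where $\zeta$ is affine with unit gradient $w$. The inner quotient then equals $\sigma(|w\cdot w_j|-|\zeta(\xi)|/h)$. For small $h$, any set of centers within $h$ of one hyperplane lies on a common hyperplane, because there are finitely many sets of centers. It follows that $|\Gamma(\sigma(\zeta))|\le1$, with equality exactly when $\zeta=\pm\zeta_j$ for some $j$. Hence
$$2\Gamma(f_\theta)\le R(\theta)\quad\text{for every two-layer }\theta,$$
and the balanced parameters of $f$ attain equality.

Suppose $f_\theta$ agrees with $f$ at the inputs and $R(\theta)=2\Gamma(f_\theta)$. Then every nonconstant neuron of $\theta$ with nonzero output weight has one of the $H_j$ as its crease. The second differences show that the total weight on $H_j$ is $a_j$. So $f_\theta-f$ is affine, with gradient in the span of the $w_j$. It vanishes at $\xi$ and at $\xi+hw_j$ for every $j$, so it is zero. This proves the claim for the interpolating learner.

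For square loss, use the labels $y^i=f(x^i)+\lambda\gamma_i$. Up to a constant, the objective is
$$\sum_i\big(f_\theta(x^i)-f(x^i)\big)^2+\lambda\big(R(\theta)-2\Gamma(f_\theta)\big).$$
Both terms are nonnegative, and both vanish at the target. By the previous paragraph, every minimizer computes $f$. □
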